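# The Minimax Price of Receiver-Specific Byzantine Attacks in Decentralized Distillation from a Finite Teacher Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated distillation, a Byzantine client can send a different message to every receiver. We determine how much accuracy this costs. We consider $N$ fully connected, synchronous clients, of which $h$ are honest and hold $n$ non-IID examples each. They distill from a pool of at most $2^d$ teachers, one of which gives every honest client a Bayes-optimal student. The adversary knows all distributions and past messages, but not the private samples or the current messages.

Let $\lambda=\ln(N/h)$. Up to universal constants, and until the error of local training is reached, the minimax average excess squared loss is $(d/h+\lambda)/n$ when all messages are broadcast. When messages can be receiver-specific and there is one exchange, it is $(d/h+\min\{d\lambda,\sqrt{d\lambda}\})/n$. At a fixed Byzantine fraction, with $N\ge d$ and $n\ge\sqrt d$, such attacks therefore multiply the error by $\Theta(\sqrt d)$. A second exchange followed by private validation restores the broadcast rate for any number of Byzantine clients, without agreement.

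We also show that the one-exchange loss is governed by the heterogeneity of the data. For $N\ge d^2$, the separation persists when the adversary sees the current messages. The results are information-theoretic: message length and computation are not restricted.

## I. Introduction

Decentralized federated learning lets clients learn from each other's data without a server. When their architectures differ, parameters cannot be averaged. Clients can instead describe what they know through predictions on public unlabeled data, and each can distill these predictions into its own model [2].

Without a server, clients have no common record of what was said. A Byzantine client can tailor its message to each honest receiver. Ma et al. [1] single out this *receiver-specific* attack as the main difficulty of serverless distillation with non-IID data. Their defense lets each receiver validate incoming knowledge against its private data, and they prove that local optimization remains stable. Their bound is smallest when distillation is switched off, so it does not show that collaboration helps. It also does not distinguish receiver-specific attacks from consistent ones.

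The underlying questions thus remain. Are receiver-specific messages more damaging than consistent ones against the *best* defense? If so, by how much, and can private validation undo the damage? Byzantine agreement is not a general remedy, since without additional setup it requires fewer than one third of the clients to be faulty [9].

We answer these questions with matching bounds for a finite pool of $2^d$ teachers. Table I shows the result for a fixed Byzantine fraction, which may exceed one half.

**Table I.** Order of the minimax error under Assumptions 1–3, for a fixed Byzantine fraction in $(0,1)$ and $N,n\ge d$.

| Communication | Error |
|---|---|
| None | $d/n$ |
| One exchange, receiver-specific attacks | $\sqrt d/n$ |
| Two or more exchanges, receiver-specific attacks | $1/n$ |
| One or more exchanges, broadcast | $1/n$ |

Our contributions are as follows.

1. We find the minimax error of one-exchange learning under receiver-specific attacks for all $N,h,d$ and $n\ge2$, with no logarithmic gap. The lower bound covers every protocol, including those that share raw data.
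2. We show that two exchanges attain the optimal broadcast rate against any number of Byzantine clients. Further exchanges improve it by at most a constant factor. The clients' distillation procedures may be arbitrary and unknown to each other.
3. We relate the loss to non-IID data. Suppose the clients share a model and their randomly drawn input distributions have density ratio at most $\kappa\ge\max\{2,200/\lambda\}$. In large networks, the term $\lambda$ then becomes $\min\{\kappa\lambda,d\lambda,\sqrt{d\lambda}\}$, up to one logarithm.

Section II reviews related work, Section III states the problem, and Section IV gives the protocols. Section V contains the theorems and proofs, and Section VI concludes.

## II. Related Work

### A. Robust Decentralized Learning and Distillation

Robust aggregation of predictions at a server is studied in [3], [4]. In peer-to-peer learning, sending different updates to different neighbors can prevent consensus or isolate victims [5], [6]. El-Mhamdi et al. [7] relate collaborative optimization to averaging agreement. These works do not give a statistical separation between broadcast and receiver-specific attacks.

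Raynal and Troncoso [8] show that clients who can reliably recognize malicious updates have little to learn from others. Our criterion is prediction error, which does not require recognizing them. Under this criterion, validation is much cheaper than learning.

### B. Statistical Limits of Learning from Untrusted Clients

Optimal or nearly optimal rates are known in several models where one learner sees all reports [11]–[13]. Allouah et al. [14] analyze personalization in which every client acts as its own server. Selecting among untrusted candidates with a small trusted sample is the idea of semi-verified learning [15].

The closest positive result is due to Christiano [10]. He obtains regret $O(\sqrt{T(d+N)})$ over $T$ rounds with $2^d$ experts for any set of honest users, assuming a public bulletin board. Our broadcast upper bound is a fast-rate counterpart, obtained with the Soft-Bayes update of Orseau et al. [18]. It serves as our benchmark. Our subject is what happens when the bulletin board is removed.

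The closest negative results concern poisoning aimed at one test point. With a corrupted fraction $\epsilon$ and VC dimension $d$, the optimal error is $\Theta(d\epsilon)$ in the realizable case [16] and $\widetilde\Theta(\sqrt{d\epsilon})$ in the agnostic case [17]. Our $d\lambda$ regime parallels [16] and uses similar voting over subsamples. Our square root has a different origin from that of [17]. It appears with noiseless labels, only when $d\lambda>1$, and because the victim has its own data.

We also use progressive mixtures [19] and greedy mixture fitting [22]. Our lower bound builds on the method of hiding several distributions inside one contaminated distribution [20], [21].

## III. Problem Statement

There are $N$ clients. An unknown set $\mathcal H$ of $h\ge1$ clients is honest, and the other $f=N-h$ are Byzantine. Put $\lambda=\ln(N/h)$, which is about $f/N$ when $f$ is small.

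Honest client $i$ holds $n\ge2$ examples from a distribution $P_i$ on $\mathcal X\times\{1,\dots,C\}$. Its input marginal is $\mu_i$, and its conditional class probabilities are $g_i^*(x)$. A predictor $g$ maps $\mathcal X$ to the probability simplex. Its loss on $z=(x,y)$ is $L(g;z)=\|g(x)-e_y\|^2$, and its excess risk is

$$\mathrm{err}_i(g)=\mathbb E_{x\sim\mu_i}\|g(x)-g_i^*(x)\|^2\le 2 .$$

The clients share a pool $\Theta$ of at most $2^d$ teachers, where $d\ge1$ is an integer. A teacher can be a table of predictions on public data. Client $i$ has a distillation procedure $\varphi_i$ that turns a teacher $\theta$ into a predictor $\varphi_i(\theta)$. We write $\mathrm{err}_i(\theta)$ for $\mathrm{err}_i(\varphi_i(\theta))$, and define

$$\varepsilon_0=\min_{\theta\in\Theta}\frac1h\sum_{i\in\mathcal H}\mathrm{err}_i(\theta),$$

with minimizer $\theta^*$.

A protocol knows $N,h,n,d,\Theta$, may be randomized, and uses $R$ synchronous exchanges of messages of any length. In *broadcast* mode, every client, honest or not, must send the same message to all others in an exchange. In *point-to-point* mode, messages may be receiver-specific. Each honest client finally outputs a predictor $\hat g_i$. The error of the protocol is $\frac1h\sum_{i\in\mathcal H}\mathbb E\,\mathrm{err}_i(\hat g_i)$.

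## IV. Methodology

### A. Framework Overview

Each client splits its sample into two parts of size $m=\lfloor n/2\rfloor\ge n/3$ and takes three steps.

1. *Score exchange.* From its first part $z_1,\dots,z_m$, client $i$ computes and sends the scores
$$\ell_i(\theta)=\exp\Big(-\tfrac14\sum_{t=1}^m L(\varphi_i(\theta);z_t)\Big),\qquad\theta\in\Theta .$$
2. *Prior construction.* The received scores are combined into a probability vector on $\Theta$.
3. *Private validation.* The second part, which never influences a message, turns this prior into a predictor.

Let $\pi$ be the uniform prior and let $\eta=\min\{1/2,h/N\}$. For a prior $w$, write $w(\ell)=\sum_\theta w(\theta)\ell(\theta)$. For a set $T$ of senders, let $\ell_T=\prod_{j\in T}\ell_j$, and let $w^T=w\,\ell_T/w(\ell_T)$ be the posterior. These always use the scores as received by the client doing the computation. A score table that is missing or not positive is replaced by the constant $1$. An invalid prior is replaced by $\pi$.

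### B. Private Validation

Let $z'_1,\dots,z'_m$ be the second part of client $i$'s sample. Given a prior $w$, define

$$v_t(\theta)\propto w(\theta)\exp\Big(-\tfrac14\sum_{s<t}L(\varphi_i(\theta);z'_s)\Big),\qquad g_t=\sum_\theta v_t(\theta)\varphi_i(\theta).$$

The validated predictor is the progressive mixture $\mathrm{Val}_i(w)=\frac1m\sum_{t=1}^m g_t$. It is an ensemble of the client's own students.

### C. Prior Construction

**Soft update.** Set $w_1=\pi$ and, for $j=1,\dots,N$,

$$w_{j+1}=(1-\eta)w_j+\eta\,w_j^{\{j\}} .\tag{1}$$

The prior $w_j$ is intended for client $j$.

**Small committees.** For $1\le k\le\lceil h/2\rceil$, let $\nu$ be the following law on sets $T$ of peers of client $i$. Choose a size uniformly from $\{0,\dots,k-1\}$, then a uniform set of that size. Committee $T$ proposes the prior $\pi^T$.

### D. Algorithm Description

**Algorithm 1 (broadcast, one exchange).** Client $i$ computes (1) and outputs $\mathrm{Val}_i(w_i)$.

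**Algorithm 2 (point-to-point, two exchanges).**

1. The clients exchange scores.
2. Each client $j$ computes (1) from the scores it received, obtaining $w_{1,j},\dots,w_{N,j}$. It sends $w_{i,j}$ to client $i$.
3. Client $i$ outputs $\mathrm{Val}_i\big(\frac1N\sum_j w_{i,j}\big)$.

**Algorithm 3 (point-to-point, one exchange).** After the score exchange, client $i$ uses one of two rules. We read $1/0$ as $\infty$.

- *Mixture rule.* Take $k=\min\{\lceil h/2\rceil,\lceil\sqrt{d/\lambda}\rceil\}$ and output $\mathrm{Val}_i\big(\sum_T\nu(T)\pi^T\big)$.
- *Median rule.* Take $k=\min\{\lceil h/2\rceil,\lceil 1/(8\lambda)\rceil\}$. At each $x$, output the coordinate-wise $\nu$-median of $\mathrm{Val}_i(\pi^T)(x)$, projected onto the simplex.

## V. Theoretical Analysis

### A. Assumptions

**Assumption 1 (Sampling).** Each honest sample is i.i.d., and the samples are independent across clients. The set $\mathcal H$, the pool $\Theta$ and the maps $\varphi_i$ are fixed before the samples are drawn.

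**Assumption 2 (Adversary).** The Byzantine clients collude. They know $\mathcal H$, all $P_i$ and $\varphi_i$, and all messages of earlier exchanges. They have no other information about the samples. A *rushing* adversary, considered only in Theorem 3, also sees the honest messages of the current exchange.

**Assumption 3 (Adequate pool).** $\varepsilon_0=0$.

**Assumption 4 (Bounded heterogeneity, Theorem 2 only).** All clients use the same map $\varphi$, and $g_i^*=\varphi(\theta^*)$ for a fixed $\theta^*$. The honest marginals $\mu_i$ are drawn independently from a common law with mean $\bar\mu$, and $\mu_i\le\kappa\bar\mu$ almost surely. The protocol knows $\kappa$, and the error is also averaged over this draw.

### B. Main Result

Let $\mathcal E_R^{\rm bc}$ and $\mathcal E_R^{\rm pp}$ be the minimax errors of $R$-exchange protocols in the two modes. The worst case is over all instances and adversaries satisfying Assumptions 1–3 with the given $N,h,n,d$. Write

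$$\langle x\rangle=\frac{\min\{x,d,n\}}{n}.$$

The symbols $\asymp$ and $\lesssim$ hide universal constants.

**Theorem 1 (Price of receiver-specific attacks).** *For all $N\ge h\ge1$, $d\ge1$, $n\ge2$ and $R\ge1$,*

$$\mathcal E^{\rm bc}_R\asymp\mathcal E^{\rm pp}_{R+1}\asymp\Big\langle\frac dh+\lambda\Big\rangle,\tag{2}$$

$$\mathcal E^{\rm pp}_1\asymp\Big\langle\frac dh+\min\{d\lambda,\sqrt{d\lambda}\}\Big\rangle .\tag{3}$$

*Under Assumptions 1 and 2 alone, the errors of the algorithms satisfy the following bounds.*

| Protocol | Upper bound |
|---|---|
| Algorithm 1 | $\varepsilon_0+(8d/h+12\lambda)/m$ |
| Algorithm 2 | $\varepsilon_0+(8d/h+16\lambda)/m$ |
| Algorithm 3, mixture rule | $\varepsilon_0+(8d/h+12\sqrt{d\lambda})/m$ |
| Algorithm 3, median rule | $4\varepsilon_0+(32d/h+128d\lambda)/m$ |

The term $d/(hn)$ is the error of pooling all honest data. Under broadcast, the adversary adds $\lambda/n$, which does not depend on the pool. In one point-to-point exchange with $d\lambda\ge1$, it adds the geometric mean of $\lambda/n$ and the local rate $d/n$.

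**Theorem 2 (Role of heterogeneity).** *Suppose Assumptions 1–4 hold, $\lambda>0$ and $\kappa\ge\max\{2,200/\lambda\}$. Put $\Lambda=\ln\big(e+n/(d/h+\lambda)\big)$. Then (2) still holds, and the one-exchange point-to-point minimax error $\mathcal E_1^{\rm pp}(\kappa)$ satisfies*

$$\Big\langle\frac dh+\min\{\kappa\lambda,d\lambda,\sqrt{d\lambda}\}\Big\rangle\lesssim\mathcal E_1^{\rm pp}(\kappa)\lesssim\min\Big\{\frac{\kappa\Lambda}{n}\Big(\frac dh+\lambda\Big),\ \mathcal E_1^{\rm pp}\Big\}.$$

*If $h\lambda\ge d$, the two sides differ by a factor $O(\Lambda)$.*

**Theorem 3 (Rushing adversaries).** *Suppose Assumptions 1–3 hold with a rushing adversary. Then (3) still holds, and (2) holds whenever $h\lambda\ge d\sqrt N$.*

For a fixed Byzantine fraction, the separation in Table I therefore survives rushing once $N\ge d^2$. The next corollary applies Algorithm 2 to heterogeneous architectures.

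**Corollary 4.** *Suppose Assumptions 1 and 2 hold and binary labels are given by a target $c$. Let $c$ belong to a public class $\mathcal F_0$ of VC dimension $v_0\ge1$, and to each honest client's class $\mathcal F_i$, of VC dimension at most $v\ge1$. Let the public data be $M\ge2$ i.i.d. points from a law $\mu$, independent of the private samples, with $\mu_i\le\gamma\mu$ for all honest $i$. Then two point-to-point exchanges give expected average misclassification rate*

$$O\Big(\frac{v_0\ln M}{hn}+\frac\lambda n+\frac{\gamma v\ln M}{M}\Big).$$

*Proof.* Let $\Theta$ be the labelings of the public data by $\mathcal F_0$. Sauer's lemma gives $|\Theta|\le(M+1)^{v_0}$. Let $\varphi_i(\theta)$ be a member of $\mathcal F_i$ that fits $\theta$, or any member if none does.

By [23], with probability at least $1-1/M$, every member of $\mathcal F_i$ that agrees with $c$ on the public data has $\mu$-error $O(v\ln M/M)$. Hence $\mathbb E\varepsilon_0=O(\gamma v\ln M/M)$. Apply the bound for Algorithm 2 conditionally on the public data. A misclassified point contributes squared error at least $1/2$, which gives the claim. ∎

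In this bound, the size of a client's own architecture affects only the amount of unlabeled data required.

*Proof sketch.* The proof of Theorem 1 has three steps.

1. The soft update serves the honest clients well *on average*, for any single view of the messages. Receiver-specific attacks can make each client the exception in its own view. In Algorithm 2, each client also receives the priors computed for it in all other honest views, and validation chooses among them at cost $\lambda$.
2. With one exchange, committees of size about $k$ leave a statistical cost $d/k$. Finding an honest committee by validation costs $k\lambda$. The best choice of $k$ gives $\sqrt{d\lambda}$.
3. For the lower bound, each client depends on $s$ of the $d$ unknown labels and shares about $s^2/d$ of them with a typical peer. While $s^2/d\lesssim\lambda$, the adversary can hide all $s$ labels from that client at once.

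### C. Guarantee of Private Validation

For a fixed prior $w$, define its expected regret at honest client $i$ by

$$\rho_i(w)=\mathbb E\ln\frac{\ell_i(\theta^*)}{w(\ell_i)} .$$

This is a deterministic function of $w$, and $\rho_i(\pi)\le d$. If $w\ge q\sum_a\sigma(a)w_a$ pointwise, where $\sigma$ is a probability vector and the $w_a$ are priors, Jensen's inequality gives

$$\rho_i(w)\le\ln(1/q)+\sum_a\sigma(a)\rho_i(w_a).\tag{4}$$

**Lemma 5.** *If the random prior $w$ is independent of the second part of client $i$'s sample, then*

$$\mathbb E\,\mathrm{err}_i(\mathrm{Val}_i(w))\le\mathrm{err}_i(\theta^*)+\frac4m\,\mathbb E\rho_i(w).$$

*Proof.* The Hessian of $p\mapsto\exp(-\|p-e_y\|^2/4)$ is a positive multiple of $(p-e_y)(p-e_y)^\top-2I$. Since $\|p-e_y\|^2\le2$, this function is concave on the simplex. Therefore

$$e^{-L(g_t;z_t')/4}\ge\sum_\theta v_t(\theta)\,e^{-L(\varphi_i(\theta);z'_t)/4}.$$

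The product of the right-hand sides over $t$ telescopes to $w(\ell_i')$, where $\ell'_i$ is the score table of the second part. Thus

$$\sum_tL(g_t;z_t')\le\sum_tL(\varphi_i(\theta^*);z'_t)+4\ln\frac{\ell_i'(\theta^*)}{w(\ell_i')}.$$

Here $g_t$ is independent of $z'_t$, and $\ell_i'$ has the law of $\ell_i$. Take expectations, subtract $m$ times the Bayes risk, and use the convexity of $\mathrm{err}_i$. ∎

**Lemma 6.** *If $\mathrm{err}_i(\theta^*)=0$, then for every teacher $\theta$ and fixed prior $w$,*

$$\mathbb E\frac{\ell_i(\theta)}{\ell_i(\theta^*)}\le e^{-m\,\mathrm{err}_i(\theta)/8},\qquad\rho_i(w)\le-\ln\sum_\theta w(\theta)e^{-m\,\mathrm{err}_i(\theta)/4}.$$

*Proof.* Fix $x$ and let $\delta=\varphi_i(\theta)(x)-g_i^*(x)$. The excess loss on $(x,Y)$ is $\xi=\|\delta\|^2-2(\delta_Y-\mathbb E[\delta_Y\mid x])$. The coordinates of $\delta$ lie in an interval of length at most $\sqrt2\|\delta\|$. Hoeffding's lemma and $\|\delta\|^2\le2$ give

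$$\mathbb E[e^{-\xi/4}\mid x]\le e^{-3\|\delta\|^2/16}\le1-\|\delta\|^2/8 .$$

Averaging over $x$ and multiplying over the $m$ examples proves the first claim. The second is Jensen's inequality for the concave map $(a_\theta)\mapsto-\ln\sum_\theta w(\theta)e^{-a_\theta}$. ∎

### D. Bounded Byzantine Influence in a Single View

**Lemma 7.** *Let $r_1,\dots,r_N>0$ and $\tau\ge0$ satisfy $\sum_{j=1}^N\ln(1-\eta+\eta r_j)\le\tau$. Then*

$$\sum_{j\in\mathcal H}\ln r_j\le2\tau+3h\lambda .\tag{5}$$

*Consequently, if the adversary is not rushing, the priors (1) computed by any one honest client satisfy $\sum_{j\in\mathcal H}\mathbb E\rho_j(w_j)\le2d+3h\lambda$.*

*Proof.* We use two elementary estimates:

$$f\ln2\le h\lambda\quad\text{if }h\ge N/2,\qquad h\lambda+f\ln\frac Nf\le3h\lambda\quad\text{if }h<N/2.\tag{6}$$

The first follows from $\ln(1+x)\ge x\ln2$ on $[0,1]$. The second follows from $f\ln(1+h/f)\le h$ and $\lambda>1/2$.

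If $h\ge N/2$, then $\eta=1/2$. Each honest term of the sum is at least $\frac12\ln r_j$, and each Byzantine term is at least $-\ln2$. If $h<N/2$, each honest term is at least $\ln r_j-\lambda$, and each Byzantine term is at least $-\ln(N/f)$. In both cases (6) gives (5).

Now take $r_j=\ell_j(\theta^*)/w_j(\ell_j)$. Whatever scores were received, (1) yields

$$\sum_j\ln(1-\eta+\eta r_j)=\ln\frac{w_{N+1}(\theta^*)}{\pi(\theta^*)}\le d .$$

For honest $j$, the prior $w_j$ depends only on the first messages of other clients. It is therefore independent of $\ell_j$, and $\mathbb E\ln r_j=\mathbb E\rho_j(w_j)$. ∎

### E. Honest Committees

Let $\nu_i$ be defined like $\nu$, but with $T$ drawn from $\mathcal H\setminus\{i\}$.

**Lemma 8.** *For $T\subseteq\mathcal H\setminus\{i\}$, we have $e^{-2(k-1)\lambda}\nu_i(T)\le\nu(T)\le\nu_i(T)$. Moreover,*

$$\frac1h\sum_{i\in\mathcal H}\sum_T\nu_i(T)\,\mathbb E\rho_i(\pi^T)\le\frac dk .\tag{7}$$

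*Proof.* For $|T|=t\le k-1\le h/2$,

$$1\le\frac{\nu_i(T)}{\nu(T)}=\prod_{a=1}^t\Big(1+\frac f{h-a}\Big)\le\Big(1+\frac{2f}h\Big)^t\le e^{2t\lambda}.$$

Next, let $i_1,\dots,i_k$ be a uniform sequence of distinct honest clients, and let $T_t=\{i_1,\dots,i_t\}$. Then

$$\sum_{t=1}^k\ln\frac{\ell_{i_t}(\theta^*)}{\pi^{T_{t-1}}(\ell_{i_t})}=\ln\frac{\pi^{T_k}(\theta^*)}{\pi(\theta^*)}\le d .$$

The expectation of the sum is $k$ times the left side of (7). ∎

### F. A Receiver-Specific Masking Attack

**Lemma 9.** *Let $s,B\ge1$ be integers and let $p\in(0,1]$. Suppose $sB\le d$, $s\le n$ and*

$$1-p+p(1+1/B)^s\le e^{\lambda/100}.\tag{8}$$

*Then every one-exchange point-to-point protocol has worst-case error at least $3ps/(32n)$. If $B=1$, the same holds in both modes for any number of exchanges. The instances used satisfy Assumptions 1–4 with $\kappa=\max\{2,B/p\}$.*

*Proof.* **The instance.** Let $\mathcal X=\{0,1,\dots,d\}$, with two labels. Let $\Theta$ consist of all $2^d$ labelings that give a fixed label to the point $0$, and let $\varphi(\theta)(x)=e_{\theta(x)}$. Choose the true labeling $\theta$ and the set $\mathcal H$ uniformly and independently.

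Fix $s$ disjoint groups of $B$ nonzero points. Each honest client independently receives a *type* $u$. With probability $1-p$ the type is empty. Otherwise it contains one uniform point from each group. A client of type $u$ has mass $1/(2n)$ on each point of $u$ and the remaining mass, at least $1/2$, on $0$. Its density with respect to the mean marginal is at most $B/p$ on nonzero points and at most $2$ at $0$.

**The mask.** Let $S_\theta$ be the law of the dataset of a client with a fresh random type, labeled by $\theta$. For a type $u$, define

$$Q_{\theta,u}(D)=\frac1Z\max_{\theta'}S_{\theta'}(D),$$

where $\theta'$ ranges over the labelings that agree with $\theta$ outside $u$, and $Z$ normalizes. By construction, $Q_{\theta,u}$ does not depend on the values of $\theta$ on $u$.

The inputs of a client of type $u'$ can be labeled by these $\theta'$ in at most $2^{|u\cap u'|}$ ways. Moving the maximum inside the average over $u'$ gives

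$$Z\le\mathbb E_{u'}2^{|u\cap u'|}\le1-p+p(1+1/B)^s .$$

Put $a=e^{-\lambda/100}$. Condition (8) implies $a<1$ and $Q_{\theta,u}\ge aS_\theta$. Hence $Q_{\theta,u}=aS_\theta+(1-a)Q'_{\theta,u}$ for some probability law $Q'_{\theta,u}$.

**The attack.** The adversary draws $K\sim\mathrm{Bin}(N-1,a)$. It picks $\max\{K-h+1,0\}\le f$ Byzantine clients uniformly and gives them independent datasets from $S_\theta$. For each honest receiver $i$, of type $u_i$, it gives the remaining Byzantine clients independent datasets from $Q'_{\theta,u_i}$. Every Byzantine client sends $i$ the message that the protocol prescribes for its dataset. No honest sample or message is used.

We claim that $\Pr(K<h-1)\le1/16$. If $\lambda\le5$, Markov's inequality gives

$$\Pr(N-1-K>f)\le\frac{N(1-a)}f\le\frac{\lambda/100}{1-e^{-\lambda}}\le\frac{1+\lambda}{100}<\frac1{16}.$$

If $\lambda>5$, then $\mathbb EK\ge\frac h2e^{0.99\lambda}\ge64h$. Chebyshev's inequality then gives $\Pr(K<\mathbb EK/2)\le4/\mathbb EK\le1/16$.

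**The receiver's view.** Condition on $i\in\mathcal H$, on $\theta$, on $u_i$ and on client $i$'s dataset $D_i$. When $K\ge h-1$, the peers whose datasets come from $S_\theta$ form a uniform $K$-subset of the $N-1$ peers. The peers' datasets can therefore be coupled with $N-1$ independent draws from $Q_{\theta,u_i}$, with failure probability at most $1/16$.

Consider the ideal experiment that uses these independent draws. Let $x\in u_i$ be absent from $D_i$. Given $u_i$, $D_i$, the peers' datasets and all protocol randomness, the label $\theta(x)$ is a fair coin. The expected squared error at $x$ is thus at least $1/2$. Squared errors are at most $2$, so in the real experiment it is at least $1/2-2/16=3/8$.

Each $x\in u_i$ is absent from $D_i$ with probability $(1-\frac1{2n})^n\ge\frac12$. Hence

$$\mathbb E[\mathrm{err}_i(\hat g_i)\mid i\in\mathcal H]\ge ps\cdot\frac1{2n}\cdot\frac12\cdot\frac38 .$$

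Averaging over $i$ proves the first claim.

If $B=1$, there is only one nonempty type $u$. The adversary then uses $Q'_{\theta,u}$ for all receivers and gives each Byzantine client a single dataset. That client follows the protocol on this dataset in every exchange. Each output is a function of the $N$ datasets and the protocol randomness, so the same argument applies. ∎

### G. Proof of the Main Result

*Proof of Theorem 1.* **(A) Upper bounds.** No message depends on the second part of any honest sample. Lemma 5 therefore applies to every prior below.

For Algorithm 1, combine Lemmas 5 and 7.

For Algorithm 2, the averaged prior satisfies

$$\frac1N\sum_jw_{i,j}\ge\frac hN\cdot\frac1h\sum_{j\in\mathcal H}w_{i,j},$$

whatever the Byzantine clients send. By (4), its regret is at most $\lambda+\frac1h\sum_{j\in\mathcal H}\rho_i(w_{i,j})$. Average over $i\in\mathcal H$, exchange the two sums, and apply Lemma 7 to each honest $j$ separately. The average expected regret is at most $2d/h+4\lambda$, and Lemma 5 gives the stated bound.

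For the mixture rule, (4) and Lemma 8 bound the average expected regret by

$$d/k+2(k-1)\lambda\le2d/h+3\sqrt{d\lambda}.$$

Lemma 5 again gives the stated bound.

For the median rule, Lemma 8 shows that honest committees have $\nu$-mass at least $e^{-1/4}>3/4$. Fix $x$ and a class. Committees of total mass at least $1/2$ predict a value at least as far from the true probability as the median is. Among these, the honest ones have mass at least $1/4$. Summing over classes, and noting that projection does not increase the error, we obtain

$$\mathrm{err}_i(\hat g_i)\le4\sum_T\nu_i(T)\,\mathrm{err}_i(\mathrm{Val}_i(\pi^T)).$$

By Lemma 5 and (7), the error is at most $4\varepsilon_0+16d/(km)$. Since $1/k\le2/h+8\lambda$, this gives the stated bound.

Finally, the local rule $\mathrm{Val}_i(\pi)$ has error at most $\varepsilon_0+4d/m$, and every error is at most $2$. Choosing the best rule for the given parameters proves the upper bounds in (2) and (3).

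**(B) Lower bounds for any number of exchanges.** Let the Byzantine clients stay silent. Give every honest client mass $1/(2hn)$ on each of the same $\min\{d,hn\}$ points, labeled uniformly at random, and the remaining mass on $0$. Each of these points is missed by all honest samples with probability at least $1/2$. The error is therefore at least $\frac18\langle d/h\rangle$.

Now let $\lambda>0$, put $\lambda'=\lambda/100$, and apply Lemma 9 with $B=1$.

- If $\lambda'\le1$, take $s=1$ and $p=\lambda'$.
- If $\lambda'>1$, take $p=1$ and $s=\min\{\lfloor\lambda'\rfloor,d,n\}$.

Condition (8) holds in both cases, and the error is $\gtrsim\langle\lambda\rangle$. The larger of the two lower bounds proves (2).

**(C) Lower bound for one exchange.** Let $\lambda>0$. We carry a parameter $\kappa\ge\max\{2,2/\lambda'\}$ for later use. For Theorem 1, take $\kappa=\infty$.

If $d\lambda'\le2$, take $s=1$, $B=d$ and $p=d\lambda'/2$. The left side of (8) equals $1+\lambda'/2$, and $B/p\le\kappa$. Lemma 9 gives error $\gtrsim d\lambda/n$.

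If $d\lambda'>2$, take

$$p=1,\qquad s=\Big\lfloor\min\big\{\kappa\lambda'/2,\ \sqrt{d\lambda'/2},\ d,\ n\big\}\Big\rfloor\ge1,\qquad B=\lceil s/\lambda'\rceil .$$

Since $B\le\max\{1,2s/\lambda'\}$, we have $B\le\kappa$ and $sB\le d$. Also $(1+1/B)^s\le e^{s/B}\le e^{\lambda'}$. Lemma 9 gives error $\gtrsim\langle\min\{\kappa\lambda,\sqrt{d\lambda}\}\rangle$.

Together with the bound $\frac18\langle d/h\rangle$, this proves (3). ∎

*Proof of Theorem 2.* All instances in (B) and (C) satisfy Assumption 4 with the given $\kappa$. This proves the lower bounds. The upper bounds of Theorem 1 hold conditionally on the marginals. It remains to achieve error $O(\kappa\Lambda(d/h+\lambda)/n)$ in one exchange.

Let $J=\lfloor(h-1)/(16\kappa\Lambda)\rfloor$. If $J=0$, then $h\le17\kappa\Lambda$ and the local rule suffices. Otherwise $J\ge h/(64\kappa\Lambda)$. Client $i$ assigns its peers independently and uniformly to blocks $G_1,\dots,G_J$. It sets $w_1=\pi$ and

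$$w_{t+1}=\sum_{T\subseteq G_t}\eta^{|T|}(1-\eta)^{|G_t|-|T|}\,w_t^T ,$$

and outputs $\mathrm{Val}_i(\frac1J\sum_{t\le J}w_t)$.

For the analysis, let $T_t$ be a uniformly random subset of $G_t\cap\mathcal H$ if $h\ge N/2$, and let $T_t=G_t\cap\mathcal H$ otherwise. Keep only the corresponding terms of the update and apply Jensen's inequality. This gives

$$\ln\frac{w_{t+1}(\theta^*)}{w_t(\theta^*)}\ge\mathbb E_{T_t}\ln\frac{\ell_{T_t}(\theta^*)}{w_t(\ell_{T_t})}-c_t .$$

If the block has $h_t$ honest and $f_t$ Byzantine members, then $c_t=f_t\ln2$ in the first case and $c_t=h_t\lambda+f_t\ln(N/f)$ in the second. Summing and using (6),

$$\sum_{t=1}^J\mathbb E\ln\frac{\ell_{T_t}(\theta^*)}{w_t(\ell_{T_t})}\le d+3h\lambda .\tag{9}$$

Let $U_t$ be the set of inputs $x$ at which $\sum_{j\in T_t}\frac{d\mu_j}{d\bar\mu}(x)<2\kappa$. For $\bar\mu$-almost every $x$, this is a sum of $h-1$ independent variables in $[0,\kappa]$, one per honest peer. Its mean is at least $(h-1)/(2J)\ge8\kappa\Lambda$. The Chernoff bound gives $\Pr(x\in U_t)\le e^{-\Lambda}$. Since $U_t$ is independent of $\mu_i$, we get $\mathbb E\mu_i(U_t)\le e^{-\Lambda}$.

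Outside $U_t$ we have $\sum_{j\in T_t}\mu_j\ge2\mu_i$. All clients integrate the same function $\|\varphi(\theta)-\varphi(\theta^*)\|^2\le2$. Hence, for every $\theta$,

$$\sum_{j\in T_t}\mathrm{err}_j(\theta)\ge2\,\mathrm{err}_i(\theta)-4\mu_i(U_t).$$

Condition on the marginals, the blocks, $T_t$ and $w_t$. The samples of the clients in $T_t$ are still independent draws from their distributions. Jensen's inequality and both parts of Lemma 6 give

$$\mathbb E\ln\frac{\ell_{T_t}(\theta^*)}{w_t(\ell_{T_t})}\ge-\ln\sum_\theta w_t(\theta)\,e^{-\frac m8\sum_{j\in T_t}\mathrm{err}_j(\theta)}\ge\rho_i(w_t)-\frac m2\mu_i(U_t).$$

By (9), (4) and Lemma 5, the expected error of client $i$ is at most

$$\frac{4(d+3h\lambda)}{Jm}+2e^{-\Lambda}\lesssim\frac{\kappa\Lambda}n\Big(\frac dh+\lambda\Big).\qquad∎$$

*Proof of Theorem 3.* The lower bounds remain valid for a stronger adversary. The analysis of Algorithm 3 used only honest committees and the secrecy of the validation samples, so (3) is unchanged.

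For (2), replace the soft update by the following rule, with $\tau=d\sqrt N$. Start from $w=\pi$. While some teacher $\theta$ satisfies

$$\sum_{j=1}^N\ln\Big(1-\eta+\eta\frac{\ell_j(\theta)}{w(\ell_j)}\Big)>\tau,$$

replace $w$ by $(1-\eta)w+\eta\delta_\theta$, where $\delta_\theta$ is the point mass at $\theta$. The final prior $\hat w$ is intended for every client.

Each step increases $\sum_j\ln w(\ell_j)$ by more than $\tau$. The total increase is at most $Nd$, because $w\le2^d\pi$. There are thus at most $\sqrt N$ steps. Hence $\hat w$ lies in a fixed family $\mathcal W$ with $\ln|\mathcal W|\le\sqrt N\ln(2^d+1)\le2\tau$.

Let $F(w)=\sum_{j\in\mathcal H}\ln(\ell_j(\theta^*)/w(\ell_j))$. At termination, (5) gives $F(\hat w)\le2\tau+3h\lambda$. For a fixed $w$, Lemma 6 and the Cauchy–Schwarz inequality give

$$\mathbb E\frac{w(\ell_j)}{\ell_j(\theta^*)}\le\Big(\sum_\theta w(\theta)e^{-m\,\mathrm{err}_j(\theta)/4}\Big)^{1/2}\le e^{-\rho_j(w)/2}.$$

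By independence across clients, $\mathbb E\exp\big(\frac12\sum_{j\in\mathcal H}\rho_j(w)-F(w)\big)\le1$. Sum over $w\in\mathcal W$ and apply Jensen's inequality. However $\hat w$ depends on the scores,

$$\mathbb E\sum_{j\in\mathcal H}\rho_j(\hat w)\le2\,\mathbb EF(\hat w)+2\ln|\mathcal W|\le8d\sqrt N+6h\lambda .$$

Use this in place of Lemma 7 in step (A). Algorithms 1 and 2, so modified, have error at most $(32d\sqrt N/h+28\lambda)/m$. This is $O(\lambda/n)$ when $h\lambda\ge d\sqrt N$. ∎

*Remark (arbitrary server methods).* The second exchange does not rely on a finite pool. Take any robust method with one upload to a trusted server and one download, run on the first parts of the samples. Let every client play the server. Client $i$ then holds $N$ candidate predictors $q_1,\dots,q_N$ and validates them with the uniform prior. Their validation scores satisfy

$$-\ln\frac1N\sum_j\ell_i'(q_j)\le\lambda-\frac1h\sum_{j\in\mathcal H}\ln\ell_i'(q_j).$$

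Under Assumptions 1 and 2, the proof of Lemma 5 therefore bounds the error by the server method's worst-case error plus $4\lambda/m$. This conversion needs only $N$ runs of the method and $Nm$ model evaluations per client.

## VI. Conclusions

We determined the minimax cost of receiver-specific Byzantine messages for decentralized distillation from a finite, adequate teacher pool under squared loss. In one exchange, they raise the robustness term from $\lambda/n$ to $\min\{d\lambda,\sqrt{d\lambda}\}/n$, up to the error of local training, and no defense avoids this. The loss is driven by non-IID data. It disappears when each client prepares a prior for every other client and the receivers validate these privately. Neither agreement nor an honest majority is needed.

The results have limits. Our protocols handle tables with one entry per teacher, so they are benchmarks and not practical training methods. The one-exchange lower bound does not apply to iterative methods such as [1], although the lower bound in (2) does. Three problems remain open: efficient protocols for structured pools, the exact dependence on $\kappa$ when $h\lambda<d$, and the two-exchange rate against rushing adversaries when $h\lambda<d\sqrt N$.
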